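# Uniform convergence of a V-cycle multigrid algorithm for Feynman–Kac operators with arbitrary accretive potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uniform convergence of the V-cycle multigrid method (MGM) is classical for symmetric positive definite elliptic problems [Bramble & Pasciak, Math. Comp. **49**, 311–329 (1987)]. For the fractional Feynman–Kac equation with a constant weight in the functional, it was proved in [Chen, Deng & Serra-Capizzano, arXiv:1602.08226]. With a nonconstant weight, the transformed equation has a complex potential, which may be rough, very large and purely imaginary of both signs. We construct a V-cycle for such problems, in which the number of sweeps and the stencil radius grow logarithmically with the depth of the level. The contributions are as follows.

(1) On a $d$-dimensional Cartesian grid with $N$ points, the cycle converges uniformly for all complex symmetric matrices with a bounded stencil, bounded off-diagonal entries, and Hermitian part at least a fixed positive multiple of the discrete Laplacian. No upper bound or regularity is required of the diagonal. One cycle reduces the error by any prescribed factor $\varepsilon$ in $O(N\log^{d+1}(2/\varepsilon))$ operations, after a setup of $O(N\log^{3d+1}(2/\varepsilon))$ operations.

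(2) For the Laplacian plus potentials with values in a closed cone, uniform convergence at linear cost is attained exactly when all these matrices are nonsingular.

(3) The cycle solves the Feynman–Kac difference schemes of temporal orders one to four for all time levels at once, uniformly in the nonnegative weight. For orders three and four the fractional exponent must not exceed a threshold, above which the scheme itself is unstable for some weights.

## 1 Introduction

For symmetric positive definite discretizations of elliptic equations, the convergence rate of the V-cycle is known to be independent of the mesh [4]. Corresponding results hold for matrix algebras [1] and for tridiagonal and block tridiagonal Toeplitz systems [6]. Much less is known for non-Hermitian matrices. The theory of [3] treats lower-order terms as perturbations, so the coarsest grid must be fine in relation to their size. Constant complex shifts and the related waveform methods are studied in [7, 11, 15].

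Other multilevel methods allow rough data. Aggregation has guaranteed rates for symmetric diagonally dominant M-matrices [16]. Gamblets [17, 18] treat rough elliptic operators whose zero-order coefficient is a constant multiple of a positive function of bounded contrast, with setup cost $O(N\log^{3d}N)$. The factorization in [20] inverts symmetric positive definite elliptic problems to accuracy $\varepsilon$ in $O(N\log^{2d}(N/\varepsilon))$ operations. Sparsified elimination gives nearly linear time for diagonally dominant matrices that are Hermitian [14] or real [8]. None of these results gives a V-cycle that is uniform in a variable complex potential.

Such potentials arise in the backward fractional Feynman–Kac equation [5, 10]

$$
{}^s_cD_t^\alpha G(x,\rho,t)=\kappa_\alpha\Delta G(x,\rho,t),\qquad 0<\alpha\le1,\quad \kappa_\alpha>0. \tag{1.1}
$$

Here $G$ is the Laplace transform, with variable $\rho$, of the law of the functional $\int_0^tU(x(s))\,ds$, where $U\ge0$ and $\operatorname{Re}\rho\ge0$. Up to initial data, the Caputo substantial derivative ${}^s_cD_t^\alpha$ is $(\partial_t+\rho U(x))^\alpha$. A Laplace transform $t\to z$ and central differences lead to the matrix

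$$
L+V,\qquad V=\kappa_\alpha^{-1}h^2\operatorname{diag}\big((z+\rho U(x))^\alpha\big), \tag{1.2}
$$

where $L$ is the discrete Laplacian with unit mesh size. Matrices of the same type appear when all time steps are solved together.

Chen, Deng and Serra-Capizzano [6] analyze the V-cycle for time marching with $U\equiv1$. In that case the functional is just $t$, and each step has a real positive definite matrix. The functionals that motivate (1.1), such as occupation times, have nonconstant $U$. For $\operatorname{Re}z\ge0$ we then know only that $V$ is accretive, that is, $\operatorname{Re}V\ge0$. If $\alpha=1$ and $z,\rho$ are imaginary, the skew-Hermitian part of (1.2) is not controlled by the Hermitian part. We show that both coarsening strategies of [6] can diverge on (1.2), and we construct a V-cycle of linear cost that converges uniformly for every accretive $V$.

The construction uses several known ideas:

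- the penalized block average of the block-spin renormalization group, as in Bałaban [2];
- smoothed aggregation [21];
- lumping of discarded entries on the diagonal [12], with higher accuracy on coarser levels [14, 19];
- the exponential weights of Combes and Thomas [9];
- norms given by the Hermitian parts of successive Schur complements, as in [8].

The main new step is a weighted accretivity inequality that does not involve the size of the diagonal and survives inexact, truncated coarsening with the same constants.

The paper is organized as follows. Section 2 defines the cycle and proves its uniform convergence. Section 3 determines the admissible cones of potentials and shows the failure of the classical coarsenings. Section 4 gives the difference scheme for (1.1) and its stability threshold. Section 5 applies the MGM, and Section 6 contains concluding remarks.

## 2 Uniform convergence of V-cycle MGM for complex symmetric systems

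Let $d,K\ge1$ and define the grids

$$
\mathcal B_k=\{1,\dots,2^{K-k}\}^d,\qquad k=0:K .
$$

The index $k$ is the depth, so $\mathcal B_0$ is the finest grid and has $N=2^{dK}$ points. Grid functions are complex and are extended by zero to $\mathbb Z^d$. We use the Euclidean inner product and norm, and $|x|$ is the maximum norm on $\mathbb Z^d$. We write $\operatorname{Re}X=(X+X^*)/2$, $X^{-*}=(X^*)^{-1}$ and $\|u\|_X^2=(Xu,u)$.

On each level, $L$ is the Dirichlet Laplacian given by

$$
\|u\|_L^2=\sum_{j=1}^d\sum_{x\in\mathbb Z^d}|u(x+e_j)-u(x)|^2 .
$$

Then $0<L\le4dI$, and the triangle inequality gives

$$
\|u(\cdot+z)-u\|\le d|z|\,\|u\|_L\qquad\forall z\in\mathbb Z^d. \tag{2.1}
$$

Given $a,b>0$ and an integer $R\ge1$, let $\mathcal A(a,b,R)$ be the class of matrices on $\mathcal B_0$ such that

$$
A=A^T,\qquad \operatorname{Re}A\ge aL,\qquad |A_{xy}|\le b\ \ (x\ne y),\qquad A_{xy}=0\ \ (|x-y|>R). \tag{2.2}
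$$

These matrices need not be Hermitian or diagonally dominant, and their diagonals can be arbitrarily large.

The block of $y\in\mathcal B_{k+1}$ consists of the $2^d$ points $x\in\mathcal B_k$ with $x_j\in\{2y_j-1,2y_j\}$ for all $j$. Define the prolongation by $(Pw)(x)=2^{-d/2}w(y)$ on this block. Then $P^TP=I$, and $\Pi=PP^T$ replaces a function by its block averages.

The method has a parameter $\lambda>0$ and integers $m_k\ge1$. Start from $A_0=A$. Let $D_k$ be the diagonal of $A_k$, and set $M_k=A_k+\Pi$. The smoother $S_k$ maps $f$ to the result of $m_k$ damped Jacobi sweeps

$$
v\leftarrow v+(D_k+\lambda I)^{-1}(f-M_kv), \tag{2.3}
$$

started from $v=0$. The next matrix is $A_{k+1}=\widetilde A_{k+1}+E_{k+1}$, where

$$
\widetilde A_{k+1}=4P^T(A_k-A_kS_kA_k)P, \tag{2.4}
$$

$$
E_{k+1}=\sum_{\{x,y\}:\,|x-y|>m_k}(\widetilde A_{k+1})_{xy}\,(\mathbf 1_x-\mathbf 1_y)(\mathbf 1_x-\mathbf 1_y)^T \tag{2.5}
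$$

and $\mathbf 1_x$ is a coordinate vector. Adding $E_{k+1}$ moves the entries at distance greater than $m_k$ to the diagonal.

**Algorithm 1 (V-cycle).** Set $B_K=A_K^{-1}$, a scalar. For $k<K$, compute $B_kf$ as follows.

1. Pre-smooth: $v=S_kf$.
2. Coarse grid correction: $g=4P^T(f-A_kv)$ and $w=B_{k+1}g$.
3. Post-smooth: $B_kf=Pw+S_k(f-A_kPw)$.

Equivalently,

$$
B_k=S_k+4(I-S_kA_k)PB_{k+1}P^T(I-A_kS_k).
$$

By induction, all $A_k$, $S_k$ and $B_k$ are complex symmetric.

### 2.1 Framework for the MGM

In this subsection, constants depend only on $d,a,b,R$. On each level define $H=(\frac2aL^{-1}+\frac13I)^{-1}$. Then

$$
\|u\|_H^2=\min_v\Big\{\frac a2\|v\|_L^2+3\|v-u\|^2\Big\},\qquad \Big(\frac2a+\frac{4d}3\Big)^{-1}L\le H\le\frac a2L. \tag{2.6}
$$

For $u$ on one level and $w$ on the next coarser level, put

$$
\mathcal E(u,w)=\|u\|_H^2+\|w-P^Tu\|^2 .
$$

**Lemma 2.1.** *There is a constant $C_0$ such that*

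$$
\|P^Tu\|_L\le2\|u\|_L,\qquad \|(I-\Pi)u\|\le\|u\|_L, \tag{2.7}
$$

$$
\|w\|_H^2\le4\mathcal E(u,w),\qquad \|u-Pw\|^2\le C_0\mathcal E(u,w). \tag{2.8}
$$

*Proof.* On $\mathbb Z^d$, the difference of $P^Tu$ in direction $j$ is $P^T(u(\cdot+2e_j)-u)$. Its norm is at most $2\|u(\cdot+e_j)-u\|$. Each block is a hypercube graph, whose Laplacian has spectral gap $2$. These two facts give (2.7).

Let $v$ be the minimizer in (2.6), and set $p=\|v-u\|$ and $s=\|w-P^Tu\|$. Using $P^Tv$ as a competitor for $w$, we get

$$
\|w\|_H^2\le2a\|v\|_L^2+3(p+s)^2\le2a\|v\|_L^2+12p^2+4s^2=4\mathcal E(u,w).
$$

The last claim follows from $\|u-Pw\|^2=\|(I-\Pi)u\|^2+s^2$, (2.7) and (2.6). ∎

**Lemma 2.2.** *Let $M=D+F$ with $D$ diagonal, $\operatorname{Re}D\ge0$, $\|F\|\le\Gamma$ and $\operatorname{Re}M\ge\mu I$, where $\Gamma,\mu>0$. For $\lambda\ge\Gamma^2/\mu$, let $S$ be defined by $m$ sweeps (2.3), and put $q=(1+\mu/\lambda)^{-1/2}$. Then*

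$$
\|I-MS\|\le q^m,\qquad \|M-MSM\|\le2(\lambda+\Gamma)q^{m-1}.
$$

*Proof.* Let $J=I-(D+\lambda I)^{-1}M$, so that $I-SM=J^m$. If $v=Ju$, then

$$
Mv+\lambda(v-u)=F(v-u). \tag{2.9}
$$

Taking the real part of the inner product with $v$ gives

$$
\mu\|v\|^2+\frac\lambda2\big(\|v\|^2-\|u\|^2+\|v-u\|^2\big)\le\frac\lambda2\|v-u\|^2+\frac{\Gamma^2}{2\lambda}\|v\|^2 .
$$

Hence $\|J\|\le q$. By (2.9), $\|MJ\|\le2(\lambda+\Gamma)$, which bounds $M-MSM=MJ^m$. Finally, $(I-MS)^*=(I-(D^*+\lambda I)^{-1}M^*)^m$, and the same argument applies to $M^*$. ∎

We next introduce exponential weights. For a direction $j$ and real $t$, let $X^{(t)}$ have the entries $e^{t(x_j-y_j)}X_{xy}$. The map $X\mapsto X^{(t)}$ is a similarity and fixes every diagonal matrix. All statements about it below hold for each $j$.

Let $\sigma=\operatorname{diag}((-1)^{x_j})$ and $P_t=e^{t\sigma/2}P$. On the block of $y$ we have $x_j=2y_j-\frac12+\frac12(-1)^{x_j}$. Therefore

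$$
(P^TXP)^{(2t)}=P_{-t}^TX^{(t)}P_t,\qquad \Pi^{(t)}=P_tP_{-t}^T,\qquad P^T\sigma P=0. \tag{2.10}
$$

For $|t|\le1$ we also have $\|P_t\|^2\le3$ and $\|P_t-P\|\le|t|$.

**Lemma 2.3.** *There is $\beta\ge1$ such that $\operatorname{Re}A^{(t)}\ge H-\beta t^2I$ for all $A\in\mathcal A(a,b,R)$ and $|t|\le1$.*

*Proof.* With $p_{xy}=t(x_j-y_j)$, we have

$$
((A^{(t)}-A)u,u)=\sum_{x\ne y}A_{xy}(\cosh p_{xy}-1)\,u(y)\overline{u(x)}+\sum_{x\ne y}A_{xy}\sinh p_{xy}\;u(y)\overline{u(x)} .
$$

The first sum has modulus at most $Ct^2\|u\|^2$. The coefficients of the second are antisymmetric, so there $u(y)\overline{u(x)}$ can be replaced by $i\operatorname{Im}(u(y)\overline{u(x)})$. This has modulus at most $|u(y)-u(x)|\,|u(x)|$. By (2.1), the second sum has modulus at most

$$
C|t|\,\|u\|_L\|u\|\le\frac a2\|u\|_L^2+C't^2\|u\|^2 .
$$

Now use $\operatorname{Re}A\ge aL$ and $H\le\frac a2L$. ∎

For a matrix $A$ on any level $k<K$, define

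$$
\Phi_t(u,w)=\operatorname{Re}(A^{(t)}u,u)+\operatorname{Re}\,(w-P_{-t}^Tu,\;w-P_t^Tu).
$$

**Lemma 2.4.** *There is $C_1\ge1$ with the following property. If $|t|\le1$, $0\le\eta\le\frac12$ and*

$$
\operatorname{Re}A^{(t)}\ge(1-\eta)H-(1+\eta)\beta t^2I, \tag{2.11}
$$

*then for all $u,w$,*

$$
\Phi_t(u,w)\ge(1-\eta-C_1|t|)\,\mathcal E(u,w)-(1+\eta+C_1|t|)\,\beta t^2\|w\|^2. \tag{2.12}
$$

*Proof.* Put $y=w-\cosh(t/2)P^Tu$ and $z=\sinh(t/2)P^T\sigma u$. The second term of $\Phi_t$ is $\operatorname{Re}(y+z,y-z)=\|y\|^2-\|z\|^2$. Since $P^T\sigma P=0$ and $\cosh(t/2)-1\le t^2$,

$$
\|z\|\le|t|\,\|u-Pw\|,\qquad \|y\|^2\ge(1-|t|)\|w-P^Tu\|^2-|t|^3\|u\|^2 .
$$

Together with (2.11) and $\beta\ge1$, this gives

$$
\Phi_t(u,w)\ge(1-\eta-|t|)\mathcal E(u,w)-t^2\|u-Pw\|^2-(1+\eta+|t|)\beta t^2\|u\|^2 .
$$

By Young's inequality,

$$
t^2\|u\|^2\le(1+|t|)t^2\|w\|^2+2|t|\,\|u-Pw\|^2 .
$$

Substituting this and using (2.8) proves (2.12). ∎

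### 2.2 Estimates of the coarse matrices

We fix the constants in the following order:

$$
t_0=\frac1{4C_1},\qquad \mu=\frac1{4C_0},\qquad \Gamma_1=5+\frac{12}\mu,
$$

$$
\Gamma=3+\max\{b(2R+1)^de^R,\;2\Gamma_1+2\},\qquad \lambda_0=\frac{\Gamma^2}\mu .
$$

Take $\lambda\ge\lambda_0$, let $q$ be as in Lemma 2.2, and set

$$
c=\min\{-\log q,\;t_0/2\},\qquad \delta_k=e^{-cm_k}.
$$

From now on, constants may also depend on $\lambda$. Put $W_0=aL$ and $W_k=\operatorname{Re}A_k$ for $k\ge1$, so that $W_k\le\operatorname{Re}A_k$ on every level.

**Lemma 2.5.** *There is $\delta_*\in(0,1)$ such that the following holds whenever $A\in\mathcal A(a,b,R)$ and $\sum_{k<K}\delta_k\le\delta_*$. All matrices in Algorithm 1 are well defined, and*

$$
C^{-1}L\le W_k\le CI,\qquad 0\le k\le K. \tag{2.13}
$$

*For $k<K$ and every $w$ on $\mathcal B_{k+1}$,*

$$
\|I-M_kS_k\|+\|M_k-M_kS_kM_k\|\le C\delta_k,\qquad \|E_{k+1}w\|_{L^{-1}}\le C\delta_k\|w\|_L, \tag{2.14}
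$$

$$
\|Pw-M_k^{-1}Pw\|+\|Pw-M_k^{-*}Pw\|\le C\|w\|_{W_{k+1}}, \tag{2.15}
$$

$$
2\|M_k^{-*}Pw\|_{W_k}\le(1+C\delta_k)\|w\|_{W_{k+1}}. \tag{2.16}
$$

*Proof.* Let $\eta_k=C_2\sum_{l<k}\delta_l$. The constant $C_2$ is determined in Step 4 and does not depend on $\delta_*$. We require $C_2\delta_*\le\frac14$. We prove by induction that, for $|t|\le t_0$,

$$
A_k\text{ satisfies (2.11) with }\eta=\eta_k+C_1|t|,\qquad \|A_k^{(t)}-D_k\|\le\Gamma-3. \tag{2.17}
$$

Note that $\eta\le\frac12$. For $k=0$, (2.17) follows from Lemma 2.3 and (2.2). Assume it on level $k$. We drop this index and write $A'$, $\widetilde A$, $E$ for $A_{k+1}$, $\widetilde A_{k+1}$, $E_{k+1}$.

*Step 1: the smoother.* By (2.10), $\Phi_t(u,0)=\operatorname{Re}(M^{(t)}u,u)$. Thus (2.12) and (2.8) give $\operatorname{Re}M^{(t)}\ge\mu I$. Moreover $\|M^{(t)}-D\|\le\Gamma$, and $\operatorname{Re}D\ge0$ by (2.17) at $t=0$. The matrix $S^{(t)}$ is the smoother built from $M^{(t)}$ and the same $D$. Lemma 2.2 yields

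$$
\|(I-MS)^{(t)}\|+\|(M-MSM)^{(t)}\|\le C\delta,\qquad |t|\le t_0. \tag{2.18}
$$

*Step 2: exact elimination.* Since $AP=(M-I)P$, replacing $S$ by $M^{-1}$ in (2.4) gives

$$
Z=4(I-P^TM^{-1}P).
$$

For a given $w$, put

$$
u=(M^{(t)})^{-1}P_tw,\qquad u_*=(M^{(t)})^{-*}P_{-t}w,\qquad \mathcal E_*=\max\{\mathcal E(u,w),\mathcal E(u_*,w)\}.
$$

By (2.10), $A^{(t)}u=P_t(w-P_{-t}^Tu)$ and $Z^{(2t)}w=4(w-P_{-t}^Tu)$. Consequently

$$
\tfrac14(Z^{(2t)}w,w)=(A^{(t)}u,u)+(w-P_{-t}^Tu,\;w-P_t^Tu).
$$

The same calculation applies to the adjoint of $Z^{(2t)}$, with $u_*$ in place of $u$. Hence

$$
\operatorname{Re}(Z^{(2t)}w,w)=4\Phi_t(u,w)=4\Phi_t(u_*,w). \tag{2.19}
$$

Lemma 2.4 now gives

$$
\operatorname{Re}(Z^{(2t)}w,w)\ge4(1-\eta_k-C_1|2t|)\,\mathcal E_*-(1+\eta_k+C_1|2t|)\,\beta(2t)^2\|w\|^2. \tag{2.20}
$$

Thus the loss $C_1|t|$ in Lemma 2.4 is absorbed by the doubling of the weight parameter.

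*Step 3: inexact elimination.* We have

$$
\widetilde A-Z=4P^T(I-M^{-1})(M-MSM)(I-M^{-1})P. \tag{2.21}
$$

By (2.18), (2.8) and $\|P_{\pm t}-P\|\le|t|$,

$$
|((\widetilde A-Z)^{(2t)}w,w)|\le C\delta\|P_tw-u\|\,\|P_{-t}w-u_*\|\le C\delta\,(\mathcal E_*+t^2\|w\|^2). \tag{2.22}
$$

Also $\|Z^{(2t)}\|\le4+12/\mu$, and (2.21) gives $\|(\widetilde A-Z)^{(2t)}\|\le C\delta$. If $\delta_*$ is small, then $\|\widetilde A^{(2t)}\|\le\Gamma_1$ for $|t|\le t_0$. Taking $t=\pm t_0$ in each direction, we obtain

$$
|\widetilde A_{xy}|\le\Gamma_1e^{-2t_0|x-y|}. \tag{2.23}
$$

*Step 4: truncation.* Let $|s|\le t_0$ and write $p=s(x_j-y_j)/2$. From (2.5),

$$
(E^{(s)}v,w)=\sum_{\{x,y\}:\,|x-y|>m}\widetilde A_{xy}\,\big(e^{-p}v(x)-e^pv(y)\big)\,\overline{\big(e^pw(x)-e^{-p}w(y)\big)} .
$$

We use $|e^{\mp p}v(x)-e^{\pm p}v(y)|\le e^{|p|}(|v(x)-v(y)|+2|p|\,|v(y)|)$ and group the terms by $z=x-y$. By (2.23), (2.1) and the Cauchy–Schwarz inequality,

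$$
\begin{aligned}
|(E^{(s)}v,w)|&\le C\sum_{|z|>m}|z|^2e^{-t_0|z|}\,(\|v\|_L+|s|\|v\|)(\|w\|_L+|s|\|w\|)\\
&\le C\delta\,(\|v\|_L+|s|\|v\|)(\|w\|_L+|s|\|w\|).
\end{aligned} \tag{2.24}
$$

By (2.6) and (2.8), $\|w\|_L^2\le C\mathcal E_*$. So (2.22) and (2.24) give a constant $C_2$ such that

$$
|((A'-Z)^{(s)}w,w)|\le C_2\delta\,(4\mathcal E_*+\beta s^2\|w\|^2),\qquad s=2t,\quad |s|\le t_0. \tag{2.25}
$$

*Step 5: conclusion.* Put $\eta'=\eta_{k+1}+C_1|s|\le\frac12$. By (2.20) and (2.25),

$$
\operatorname{Re}(A'^{(s)}w,w)\ge4(1-\eta')\,\mathcal E_*-(1+\eta')\beta s^2\|w\|^2. \tag{2.26}
$$

Since $4\mathcal E_*\ge\|w\|_H^2$, the first part of (2.17) holds on level $k+1$. If $\delta_*$ is small, (2.24) gives $\|E^{(s)}\|\le1$, so $\|A'^{(s)}\|\le\Gamma_1+1$. The diagonal of $A'$ obeys the same bound. This proves the second part of (2.17) and completes the induction.

It remains to take $t=s=0$. We obtain (2.13), and in particular $A_K\ne0$. The bounds (2.14) follow from (2.18) and (2.24). By (2.26), $3\mathcal E_*\le\|w\|_{W_{k+1}}^2$, and then (2.8) gives (2.15). Finally, (2.19) and (2.25) give

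$$
4\|u_*\|_{W_k}^2\le4\Phi_0(u_*,w)=\operatorname{Re}(Zw,w)\le(1+C\delta)\|w\|_{W_{k+1}}^2,
$$

which proves (2.16). ∎

### 2.3 Convergence estimates of MGM

We measure the right-hand side and the residual in different norms:

$$
\varepsilon_k=\sup_{f\ne0}\frac{\|f-A_kB_kf\|_{L^{-1}}}{\|f\|_{W_k^{-1}}}.
$$

**Lemma 2.6.** *Under the assumptions of Lemma 2.5,*

$$
1+\varepsilon_k\le(1+C\delta_k)(1+\varepsilon_{k+1}),\qquad k<K .
$$

*Proof.* We drop the index $k$ and mark level $k+1$ by a prime. Let $\|f\|_{W^{-1}}=1$, so that $\|f\|\le C$ by (2.13). Let $g,w$ be as in Algorithm 1.

For a coarse vector $z$, put $u_*=M^{-*}Pz$. Then $A^*Pz=M^*(Pz-u_*)$, and hence

$$
(g,z)=4\big(f,(I-S^*A^*)Pz\big)=4\big(f,\;u_*+(I-MS)^*(Pz-u_*)\big).
$$

By (2.13)–(2.16), $\|g\|_{W'^{-1}}\le2(1+C\delta)$. The coarse residual $r'=g-A'w$ therefore satisfies

$$
\|r'\|_{L^{-1}}\le2(1+C\delta)\varepsilon'. \tag{2.27}
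$$

From $\|w\|_{W'}^2=\operatorname{Re}(g-r',w)$ and (2.13), we also get

$$
\|w\|_L+\|w\|_{W'}\le C(1+\varepsilon'). \tag{2.28}
$$

The fine residual is $r=f-ABf=(I-AS)(f-APw)$. By (2.4),

$$
4P^Tr=g-\widetilde Aw=r'+Ew .
$$

Since $(I-\Pi)A=(I-\Pi)M$ and $APw=M(Pw-M^{-1}Pw)$,

$$
(I-\Pi)r=(I-\Pi)\big[(I-MS)f-(M-MSM)(Pw-M^{-1}Pw)\big].
$$

By (2.14), (2.15) and (2.28), both $\|Ew\|_{L^{-1}}$ and $\|(I-\Pi)r\|$ are at most $C\delta(1+\varepsilon')$.

For every $\varphi$ we have $(r,\varphi)=(P^Tr,P^T\varphi)+((I-\Pi)r,(I-\Pi)\varphi)$. Thus (2.7) and (2.27) yield

$$
\|r\|_{L^{-1}}\le2\|P^Tr\|_{L^{-1}}+\|(I-\Pi)r\|\le(1+C\delta)\varepsilon'+C\delta(1+\varepsilon').
$$

This is the claim. ∎

Combining Lemmas 2.5 and 2.6, we obtain the main result. Operation counts refer to exact complex arithmetic.

**Theorem 2.1.** *Fix $d,a,b,R$ and $\lambda\ge\lambda_0(d,a,b,R)$. There are positive constants $c,C,\delta_*$, depending only on these data, such that for every $K$ and every $A\in\mathcal A(a,b,R)$, Algorithm 1 satisfies*

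$$
\|I-B_0A\|_L=\|I-AB_0\|_{L^{-1}}\le C\sum_{k=0}^{K-1}e^{-cm_k}, \tag{2.29}
$$

*provided that the sum is at most $\delta_*$.*

*In particular, there is $C_3$, depending on the same data, such that for $0<\varepsilon<1$ the choice*

$$
m_k=\big\lceil C_3\log\big((k+2)/\varepsilon\big)\big\rceil \tag{2.30}
$$

*gives $\|I-B_0A\|_L\le\varepsilon$. The setup then takes $O(N\log^{3d+1}(2/\varepsilon))$ operations, and one V-cycle takes $O(N\log^{d+1}(2/\varepsilon))$ operations.*

*Proof.* Since $\varepsilon_K=0$, Lemma 2.6 gives $\varepsilon_0\le\exp(C\sum\delta_k)-1\le C'\sum\delta_k$. Since $W_0=aL$, we have $\|I-AB_0\|_{L^{-1}}=a^{-1/2}\varepsilon_0$. The matrices $L^{1/2}(I-B_0A)L^{-1/2}$ and $L^{-1/2}(I-AB_0)L^{1/2}$ are transposes of each other, so they have the same norm. This proves (2.29).

With (2.30) and $cC_3\ge2$, the sum in (2.29) is at most $\varepsilon\sum_{k\ge0}(k+2)^{-cC_3}$. For large $C_3$ this is at most $\varepsilon\min\{\delta_*,1/C\}$.

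The stencil of $A_k$ has radius $O(m_k)$. On level $k$ the cycle uses $O(m_k)$ matrix-vector products, so it costs $O(2^{-dk}Nm_k^{d+1})$. One column of (2.4) requires $O(m_k)$ products with vectors supported in a cube of side $O(m_k^2)$. The setup on level $k$ therefore costs $O(2^{-dk}Nm_k^{3d+1})$. Summing over $k$ gives the stated counts. ∎

With $\varepsilon=\frac12$, both the setup and the cycle cost $O(N)$, and each iteration $u\leftarrow u+B_0(f-Au)$ at least halves the error in the $L$-norm.

**Remark 2.1.** Other grid sizes and arbitrary subdomains are included. Suppose that $A$ is defined on $\Omega\subset\mathcal B_0$ and satisfies (2.2) with the principal submatrix of $L$ on $\Omega$. Splitting $u$ into its parts on $\Omega$ and on the complement gives $\|u\|_L^2\le2\|u_\Omega\|_L^2+8d\|u_{\Omega^c}\|^2$. Hence $A\oplus4daI\in\mathcal A(a/2,b,R)$. The cost is then measured by the number of points of the enclosing grid.

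## 3 Uniform convergence of V-cycle MGM for complex potentials

We now consider $A=L+V$ with $V$ diagonal. A cone is a nonempty subset of $\mathbb C$ that is invariant under multiplication by nonnegative numbers. It need not be convex.

Put $n=2^K$ with $K\ge2$. If $V$ depends only on $x_1$, then $L+V$ preserves the functions that are proportional to the lowest sine mode in the other directions. On them it acts as the $n\times n$ matrix

$$
T(V)=\operatorname{tridiag}(-1,\,2\cosh\xi_n,\,-1)+V,\qquad 2\cosh\xi_n=2+4(d-1)\sin^2\frac\pi{2(n+1)},
$$

where $\xi_n\ge0$.

**Lemma 3.1.** *There are numbers $\gamma_n>1$ with $\gamma_n\to1$ and the following property. If $V$ equals $v_1$ for $x_1=n/2$, equals $v_2$ for $x_1=n/2+1$, and vanishes elsewhere, then $\det T(V)$ is a positive multiple of $(\gamma_n+v_1)(\gamma_n+v_2)-1$.*

*Proof.* Let $p=n/2$. The leading minor of order $l$ of $T(0)$ is $\Delta_l=\sinh((l+1)\xi_n)/\sinh\xi_n$, read as $l+1$ when $d=1$. Eliminating the $p-1$ points on each side gives

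$$
\det T(V)=\Delta_{p-1}^2\big[(\gamma_n+v_1)(\gamma_n+v_2)-1\big],\qquad \gamma_n=\Delta_p/\Delta_{p-1}>1 .
$$

For $d=1$ we have $\gamma_n=1+1/p$. Otherwise $\gamma_n=\cosh\xi_n+\sinh\xi_n\coth(p\xi_n)$. This tends to $1$ because $\xi_n\to0$ and $\coth s\le1+1/s$. ∎

**Theorem 3.1.** *For a fixed dimension $d$ and a closed cone $\mathcal C\subset\mathbb C$, the following are equivalent.*

1. *$L+V$ is nonsingular for every $K$ and every diagonal $V$ with entries in $\mathcal C$.*
2. *There is $\theta\in(-\pi/2,\pi/2)$ such that $\operatorname{Re}(e^{i\theta}v)\ge0$ for all $v\in\mathcal C$.*
3. *There are $\theta$, $\lambda$ and $(m_k)$, depending only on $d$ and $\mathcal C$, such that for all these $K$ and $V$, Algorithm 1 for $A=e^{i\theta}(L+V)$ satisfies $\|I-B_0A\|_L\le\frac12$, with setup and cycle cost $O(N)$.*

*Proof.* If (2) holds, then $e^{i\theta}(L+V)\in\mathcal A(\cos\theta,1,1)$, and Theorem 2.1 gives (3). Clearly (3) implies (1).

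Assume (1). Then $-1\notin\mathcal C$, since otherwise we could take $V=-\lambda_{\min}(L)I$. As $\mathcal C$ is closed, there are smallest numbers $\varphi_+,\varphi_-\in[0,\pi)$ such that $-\varphi_-\le\arg v\le\varphi_+$ on $\mathcal C\setminus\{0\}$. If $\varphi_++\varphi_-\le\pi$, then (2) holds with $\theta=(\varphi_--\varphi_+)/2$.

Suppose that $\varphi_++\varphi_->\pi$. Both angles are then positive, so $\mathcal C$ contains the rays through $e^{i\varphi_+}$ and $e^{-i\varphi_-}$. For $0\le\psi<\min\{\varphi_+,\varphi_-\}$, choose $v_1$ and $v_2$ on these rays with $\arg(\gamma_n+v_1)=\psi=-\arg(\gamma_n+v_2)$. By the law of sines,

$$
(\gamma_n+v_1)(\gamma_n+v_2)=\gamma_n^2\,Q(\psi),\qquad Q(\psi)=\frac{\sin\varphi_+\sin\varphi_-}{\sin(\varphi_+-\psi)\sin(\varphi_--\psi)} .
$$

Here $Q(0)=1$ and $Q'(0)=\sin(\varphi_++\varphi_-)/(\sin\varphi_+\sin\varphi_-)<0$. For large $n$ there is therefore a $\psi$ with $\gamma_n^2Q(\psi)=1$. By Lemma 3.1, $L+V$ is singular, which contradicts (1). ∎

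The next result shows that the classical hierarchies do not have this property, even in 1D.

**Proposition 3.1.** *Let $d=1$, take $n=2^K-1$ points, and put $\sigma=\operatorname{diag}((-1)^x)$. Consider the V-cycle of [6] with linear interpolation, full weighting, and $l\ge1$ Jacobi steps of weight $\omega\in(0,\frac12]$ before and after the coarse grid correction. For every sufficiently small fixed $\gamma>0$, the spectral radius of its error matrix tends to infinity with $K$ in each of the following cases:*

*(a) $V=i\gamma\sigma$, with Galerkin coarse matrices;*

*(b) $V=\gamma(I-\sigma)/2$, with rediscretized coarse matrices that sample the potential at the coarse points.*

*Proof.* See the Appendix. ∎

Both potentials have the form (1.2), with $\alpha=1$ and $U$ the indicator function of the odd points.

## 4 The finite difference scheme for the Feynman–Kac equation

Consider (1.1) on $(0,1)^d$ with a force term $f$ and zero boundary values. Let $h=1/(2^K+1)$, let $\tau$ be the time step, and regard $U$ as a diagonal matrix. For $\nu=1:4$, define the weights $l_j^{\nu,\alpha}$ by

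$$
\chi_\nu(\zeta)^\alpha=\sum_{j\ge0}l_j^{\nu,\alpha}\zeta^j,\qquad \chi_\nu(\zeta)=\sum_{p=1}^\nu\frac{(1-\zeta)^p}p .
$$

The central difference scheme of [6], with variable $U$ as in [10], is

$$
\frac1{\tau^\alpha}\sum_{j=0}^nl_j^{\nu,\alpha}e^{-\rho Uj\tau}\big(G^{n-j}-e^{-\rho U(n-j)\tau}G^0\big)+\frac{\kappa_\alpha}{h^2}LG^n=f^n .
$$

Put $\kappa_{h,\tau}=\kappa_\alpha\tau^\alpha/h^2$ and collect the known terms in $F^n$. This gives

$$
LG^n+\kappa_{h,\tau}^{-1}\sum_{j=0}^{n-1}l_j^{\nu,\alpha}e^{-\rho Uj\tau}G^{n-j}=F^n,\qquad n=1:N_t. \tag{4.1}
$$

The matrix $\mathbf A$ of the whole system is block lower triangular Toeplitz, with symbol

$$
A(\zeta)=L+V(\zeta),\qquad V(\zeta)=\kappa_{h,\tau}^{-1}\operatorname{diag}\big(\chi_\nu(\zeta e^{-\rho U(x)\tau})^\alpha\big). \tag{4.2}
$$

We use the following property of the backward difference formulas [13, Sect. V.2]. The polynomial $\chi_\nu$ has no zero in $|\zeta|<1$, and

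$$
\sup_{|\zeta|<1}|\arg\chi_\nu(\zeta)|=\pi-\vartheta_\nu,
$$

where the stability angles are $\vartheta_1=\vartheta_2=90^\circ$, $\vartheta_3\approx86.03^\circ$ and $\vartheta_4\approx73.35^\circ$. Set

$$
\alpha_\nu=\frac{\pi}{2(\pi-\vartheta_\nu)},\qquad\text{so that}\qquad \alpha_1=\alpha_2=1,\quad\alpha_3\approx0.958,\quad\alpha_4\approx0.844 .
$$

If $0<\alpha\le\alpha_\nu$, $U\ge0$ and $\operatorname{Re}\rho\ge0$, it follows that

$$
A(\zeta)\in\mathcal A(1,1,1)\qquad\text{for all }|\zeta|<1. \tag{4.3}
$$

**Lemma 4.1.** *Let $X(\zeta)=\sum_jX_j\zeta^j$ be holomorphic in the unit disc, with norm at most $\varepsilon$ as a map between two finite-dimensional Hilbert spaces. Then every finite block lower triangular Toeplitz matrix with symbol $X$ has norm at most $\varepsilon$ between the corresponding direct sums.*

*Proof.* Multiply a vector polynomial by $X$ and apply Parseval's identity on $|\zeta|=s<1$. Discard the higher coefficients of the product and let $s\to1$. ∎

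**Theorem 4.1.** *Let $1\le\nu\le4$ and $0<\alpha\le1$.*

*(a) If $\alpha\le\alpha_\nu$, then for all $K,\tau,N_t$, all $U\ge0$ and all $\operatorname{Re}\rho\ge0$, the solution of (4.1) satisfies*

$$
\sum_{n=1}^{N_t}\|G^n\|_L^2\le\sum_{n=1}^{N_t}\|F^n\|_{L^{-1}}^2 .
$$

*(b) If $\alpha>\alpha_\nu$, there are $K$, $\tau$, an imaginary $\rho$, a weight $U\ge0$, and data with $F^n=0$ for $n\ge2$, such that $\limsup_{n\to\infty}\|G^n\|^{1/n}>1$.*

*Proof.* (a) By (4.3), $\|A(\zeta)^{-1}f\|_L\le\|f\|_{L^{-1}}$. Apply Lemma 4.1.

(b) The function $\operatorname{Re}\chi_\nu^\alpha$ is harmonic in the disc, continuous on its closure, and negative somewhere. Hence $v=\chi_\nu(e^{i\theta})^\alpha$ has negative real part for some $\theta\in(0,2\pi)$. Fix a value of $\kappa_{h,\tau}$ so large that $|1+v/\kappa_{h,\tau}|<1$. Then choose $K$ so large that $|\gamma_{2^K}+v/\kappa_{h,\tau}|<1$. This determines $\tau$.

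Take $\rho=i$. Let $\tau U$ equal $2\pi-\theta$ and $\theta$ on the two layers of Lemma 3.1, and let $U=0$ elsewhere. For real $\zeta\in[0,1]$, reversing the order of the points turns $T(V(\zeta))$ into its complex conjugate, so its determinant is real. The determinant is positive at $\zeta=0$, where $V$ is a positive constant. It is negative at $\zeta=1$, by Lemma 3.1 and $\chi_\nu(1)=0$.

Thus $A(\zeta_0)$ is singular for some $\zeta_0\in(0,1)$. The Taylor series of some column of $A(\zeta)^{-1}$ then has radius of convergence at most $\zeta_0$. Take the corresponding coordinate vector as $F^1$. ∎

**Remark 4.1.** This instability cannot occur for constant $U$. In that case $V(\zeta)$ is a scalar with $|\arg V(\zeta)|\le\pi-\vartheta_\nu$, so $\|A(\zeta)^{-1}f\|_L\le\|f\|_{L^{-1}}/\sin\vartheta_\nu$ for every $\alpha\le1$.

## 5 Applications of MGM

In the next two theorems, $0<\varepsilon<1$, and $\lambda=\lambda_0$ and $m_k$ are chosen as in Theorem 2.1 for the class $\mathcal A(1,1,1)$. All implied constants depend only on $d$.

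**Theorem 5.1.** *For the transformed system (1.2), with $0<\alpha\le1$, $U\ge0$, $\operatorname{Re}z\ge0$ and $\operatorname{Re}\rho\ge0$, Algorithm 1 satisfies*

$$
\|I-B_0(L+V)\|_L\le\varepsilon,
$$

*with the operation counts of Theorem 2.1.*

*Proof.* We have $\operatorname{Re}(z+\rho U(x))^\alpha\ge0$, so $L+V\in\mathcal A(1,1,1)$. ∎

The setup and the cycle use only the four arithmetic operations, and no step depends on a modulus, a conjugate or a comparison of matrix entries. We can therefore run them on (4.2) with power series in $\zeta$, truncated modulo $\zeta^{N_t}$, in place of numbers. This defines a V-cycle $\mathbf B$ that acts on all time levels at once. Let $\mathbf L=I\otimes L$.

**Theorem 5.2.** *Let $1\le\nu\le4$ and $0<\alpha\le\alpha_\nu$. For all $K,\tau,N_t$, all $U\ge0$ and all $\operatorname{Re}\rho\ge0$, the system (4.1) satisfies*

$$
\|\mathbf I-\mathbf B\mathbf A\|_{\mathbf L}\le\varepsilon .
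$$

*The operation counts are those of Theorem 2.1 multiplied by $O(N_t\log(2N_t))$.*

*Proof.* By (4.3), Theorem 2.1 applies to $A(\zeta)$ for each $|\zeta|<1$. The only divisions are by the diagonal entries of $D_k+\lambda I$ and by $A_K$. These have positive real part by Lemma 2.5. Hence all intermediate quantities, and $B_0(\zeta)$ itself, are holomorphic in the disc, and truncated series arithmetic computes their first $N_t$ Taylor coefficients.

It follows that $\mathbf I-\mathbf B\mathbf A$ is block lower triangular Toeplitz with symbol $I-B_0(\zeta)A(\zeta)$. Lemma 4.1 gives the bound. A product or reciprocal of truncated series costs $O(N_t\log(2N_t))$ operations, by the fast Fourier transform and Newton iteration. ∎

By Theorem 4.1, this covers every $\alpha\in(0,1]$ for which the scheme is stable for all admissible $U$, $\rho$, $h$ and $\tau$.

**Remark 5.1.** Theorem 2.1 also applies to the following families.

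- Banded multilevel Toeplitz matrices plus an arbitrary accretive diagonal, when the symbol is a fixed even trigonometric polynomial $f$ with $\operatorname{Re}f(\theta)\ge a\sum_j(2-2\cos\theta_j)$.
- Bloch–Torrey matrices $L+i\operatorname{diag}(w(x))$ with any real field $w$.
- Shifted Helmholtz matrices $L-(1+i\gamma)h^2\operatorname{diag}(k(x)^2)$, with fixed real $\gamma\ne0$ and any real wave number $k(x)$, after the rotation in Theorem 3.1.

## 6 Concluding remarks and future work

We have proved uniform convergence at linear cost for a V-cycle on the complex symmetric systems (2.2), with constants independent of the diagonal. For potentials in a closed cone, the result holds whenever the whole family is nonsingular. For the Feynman–Kac schemes, it holds for every nonnegative weight throughout the range of unconditional stability.

The constants in the proof are not optimized, and no numerical experiments are reported, so practical values of $\lambda$ and $m_k$ remain to be found. If the same $m$ is used on all levels, (2.29) gives the bound $CKe^{-cm}$, and $m=O(\log\log N)$ suffices. We do not know whether a constant $m$ is enough. Dense matrices with algebraically decaying entries, which arise for Lévy flights, and strong convection are outside the class (2.2).

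## Appendix

**Proof of Proposition 3.1.** Here constants may depend on $l$, $\omega$ and $\gamma$, but not on $n$. Let $\mathcal I$ be linear interpolation and let $L_c$ be the Laplacian on the first coarse grid. A direct calculation gives

$$
\mathcal I^TL\mathcal I=\tfrac12L_c,\qquad \mathcal I^T\sigma\mathcal I=\tfrac14L_c .
$$

In case (a), all coarse matrices are therefore $z=1+i\gamma/2$ times those for $V=0$. In case (b), $V$ vanishes at all coarse points, and the same holds with $z=1$.

Let $B_c$ be the V-cycle on the first coarse grid for $V=0$, and put $X=\frac12\mathcal IB_c\mathcal I^T$. With $A=L+V$ and $J=I-\omega(2I+V)^{-1}A$, the error matrix is

$$
\Theta=J^l(I-z^{-1}XA)J^l .
$$

The matrix $B_c$ is real symmetric, and the cycle for $V=0$ contracts in the energy norm with a factor $\varrho<1$ independent of $n$ [4], [6, Sect. 2]. Hence

$$
(1-\varrho)\,\mathcal I(\mathcal I^TL\mathcal I)^{-1}\mathcal I^T\le X\le2L^{-1}. \tag{A.1}
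$$

Since $\mathcal I^T\mathcal I\ge I$, this gives $\operatorname{tr}X\ge2(1-\varrho)\operatorname{tr}L_c^{-1}\ge cn^2$.

Let $s_j$ be the normalized sine eigenvectors of $L$, with eigenvalues $\lambda_j=4\sin^2\frac{j\pi}{2(n+1)}$, and put $j'=n+1-j$. Then $\sigma s_j=-s_{j'}$ and $\lambda_{j'}=4-\lambda_j$. So $Y=AJ^{2l}$ satisfies

$$
Ys_j=y(\lambda_j)s_j+\hat y(\lambda_j)s_{j'},
$$

with polynomials $y,\hat y$ independent of $n$. By (A.1),

$$
(Xs_j,s_j)\le2/\lambda_j,\qquad |(Xs_{j'},s_j)|\le2(\lambda_j\lambda_{j'})^{-1/2}=1\big/\sin\tfrac{j\pi}{n+1} .
$$

Since $y(\lambda_j)=y(0)+O(\lambda_j)$, it follows that

$$
\operatorname{tr}\Theta=\operatorname{tr}J^{2l}-z^{-1}\operatorname{tr}(XY)=-z^{-1}y(0)\operatorname{tr}X+O(n\log n). \tag{A.2}
$$

The number $y(0)$ is the $(1,1)$ entry of the matrix obtained from $Y$ by replacing $L$ with $\operatorname{diag}(0,4)$ and $\sigma$ with $\left(\begin{smallmatrix}0&-1\\-1&0\end{smallmatrix}\right)$. To compute it, use

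$$
Y=A-A\Big(\sum_{p=0}^{2l-1}J^p\,\omega(2I+V)^{-1}\Big)A .
$$

As $\gamma\to0$, this gives

$$
y(0)=\tfrac14\big(1-(1-2\omega)^{2l}\big)\gamma^2+O(\gamma^3)\ \text{ in case (a)},\qquad y(0)=\tfrac12\gamma+O(\gamma^2)\ \text{ in case (b)}.
$$

Thus $y(0)\ne0$ for small $\gamma>0$. By (A.2), for large $n$ the spectral radius of $\Theta$ is at least $|\operatorname{tr}\Theta|/n\ge c'n$. ∎
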